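# On Universal Sampling for Radial and Dot-Product Kernels under General Input Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that, for every input distribution in every dimension, all Gaussian scale mixtures share an approximate eigenbasis. The same holds for all dot-product kernels with non-negative Taylor coefficients. These classes contain the Gaussian and Matérn kernels of every length scale and the neural tangent kernels of fully connected networks of every depth. Let $L=\log_2(2+1/(s\varepsilon_0))$. A single subspace of dimension $sL\,\mathrm{polylog}(sL)$ captures, to accuracy $\varepsilon$, every kernel of the class whose statistical dimension at level $\varepsilon\ge\varepsilon_0$ is at most $s$. Consequently, one sampling distribution and one estimator solve active regression with adversarial noise for all these kernels at once, using $sL\,\mathrm{polylog}(sL)$ labels. For these classes, this settles the problem of extending the universal sampling method of Avron et al. (2019) to higher dimensions, and the bound does not depend on the dimension. We also show that $\Omega(sL)$ labels can be necessary, and that no near-linear bound holds for Gaussian kernels with two independent length scales.

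## 1 Introduction

Kernel methods and Gaussian processes are standard tools for regression when labels are expensive. The number of labels they need is controlled by the statistical dimension $s$ of the kernel under the input distribution. Sampling in proportion to ridge leverage scores (Alaoui and Mahoney, 2015; Bach, 2017) reconstructs a signal from $O(s\log s)$ labels, even under adversarial noise (Avron et al., 2019).

However, leverage scores depend on the kernel, and the kernel is usually chosen after the labels have been collected. Avron et al. (2019) removed this circularity for inputs uniformly distributed on an interval. They found a single *universal* distribution from which $O(s\log^2 s)$ samples suffice for every stationary kernel, and they left the extension to higher dimensions open. Erdélyi et al. (2020) treated Gaussian and Laplace inputs on the line. They pointed to other distributions as future work and expected multivariate versions of their bounds to be exponential in the dimension. The usual setting of machine learning, with high-dimensional inputs from an irregular distribution, is covered by neither result.

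In this work, we establish universal sampling for arbitrary input distributions, with absolute constants, for the radial and dot-product kernels that are positive definite in every dimension. The result follows from a spectral theorem. Under the uniform distribution on a sphere, all dot-product kernels are diagonalized by the spherical harmonics. Under a general distribution their integral operators do not commute. We show that one nested sequence of subspaces is nevertheless nearly optimal for all of them.

### 1.1 Related works

**Universal sampling.** Avron et al. (2019) and Erdélyi et al. (2020) reduce the problem to pointwise inequalities for sparse exponential sums. Such inequalities were also developed by Chen and Price (2019), and Zhang (2026) recently obtained sharp extrapolation bounds on the line. They are proved for one input density at a time. Meyer and Musco (2020) studied kernel selection under adversarial noise on an interval by discretizing finitely many hyperparameters. On the uniform interval, the theorem of Avron et al. covers more kernels than ours and has no factor $L$. We show that both differences are unavoidable for general distributions.

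**Families of kernels.** Low-rank approximation of parameter-dependent kernel matrices has been studied numerically, for instance by Kressner et al. (2020). The Gaussian reproducing kernel Hilbert spaces (RKHSs) on $\mathbb R^d$ are nested, with embedding constants exponential in $d$ (Steinwart and Christmann, 2008, Section 4.4). One can therefore build a common subspace from a fine grid of length scales, but the size of the grid grows with $d$ and with the range of scales. Our bound involves neither quantity, nor the aspect ratio of the data.

**Operator inequalities.** Entrywise multiplication by a correlation matrix flattens the spectrum (Bapat and Sunder, 1985). We quantify this with an inequality of Choi (1974). The resulting Lemma 10 is a log-determinant analogue of the entropy-gain bound of Buscemi et al. (2016). Our main lemma combines the dyadic decomposition of the Rademacher–Menshov theorem with the projections of Cuculescu (1971). The maximal ergodic theorems of Junge and Xu (2007) also produce common majorants of operator families. They control Schatten norms, so a direct application gives a bound in terms of $1/\varepsilon$, which can be exponentially larger than $s$.

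### 1.2 Our contributions

Our main contribution is the common subspace of Theorem 3. It yields one nested sequence of subspaces that attains every polynomial eigenvalue decay rate in the class up to logarithms (Corollary 4). It also yields a sampler and an estimator that never see the kernel and compete with all kernels of the class (Theorem 6).

We then determine the limits of such a result. Theorem 7 gives a lower bound of order $sL$, already for Gaussian kernels on the line, so the upper bounds are optimal up to powers of $\log(sL)$. Theorem 8 shows that two independent length scales in the plane can force order $s^{3/2}$ labels. In particular, no distribution-free near-linear bound exists for all stationary kernels.

### 1.3 Notations

The letter $C$ denotes an absolute constant that may change between occurrences, and $\mathbb N=\{0,1,2,\dots\}$. We write $\|\cdot\|$ for the $L^2$ norm and the operator norm, and $\preceq$ for the order on self-adjoint operators. For a closed subspace $W$, the orthogonal projection is $P_W$, and $B|_W$ is the compression $P_WBP_W$, regarded as an operator on $W$.

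## 2 A Common Subspace for a Class of Kernels

### 2.1 The integral operator and the statistical dimension

Let $\mathcal X$ be a separable metric space with a Borel probability measure $\nu$, and let $L^2=L^2(\mathcal X,\nu)$. A *kernel* is a real, bounded, continuous, positive semidefinite function $K$ on $\mathcal X\times\mathcal X$. It is *normalized* if $K(x,x)\equiv1$. Its RKHS $\mathcal H_K$ is separable and has norm $\|\cdot\|_K$. The integral operator
$$(T_Kg)(x)=\int K(x,x')g(x')\,d\nu(x')$$
is positive, with trace $\int K(x,x)\,d\nu$. It equals $SS^*$, where $S:\mathcal H_K\to L^2$ is the inclusion. Hence, for a finite-dimensional subspace $V\subseteq L^2$, the inequality $T_K|_{V^\perp}\preceq\varepsilon I$ is equivalent to
$$\|f-P_Vf\|^2\le\varepsilon\|f\|_K^2\qquad\text{for all }f\in\mathcal H_K. \tag{1}$$

For a positive trace-class operator $B$, put
$$\mathcal N(B)=\operatorname{tr}\big[(I+B)^{-1}B\big],\qquad h(B)=\log\det(I+B).$$
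The *statistical dimension* of $K$ at level $\varepsilon$ is $s_\varepsilon(K)=\mathcal N(T_K/\varepsilon)$. The function $\mathcal N$ is monotone and subadditive, because inversion reverses the operator order. From the eigenvalues one also reads off
$$\mathcal N(B)\le\min\{\operatorname{tr}B,\operatorname{rank}B\},\qquad \mathcal N(aB)\le a\,\mathcal N(B)\ \ (a\ge1),\qquad \frac{d\,h(wB)}{d\log w}=\mathcal N(wB). \tag{2}$$

### 2.2 The classes of kernels

**Definition 1.** Let $G$ be a normalized kernel, and let $G^t$ denote its pointwise power. A *power class* is either of the following sets.

(a) All kernels $\sum_{j\in\mathbb N}a_jG^j$ with $a_j\ge0$ and $\sum_ja_j\le1$.

(b) All kernels $\int_{[0,\infty)}G^t\,d\pi(t)$ with $\pi$ a positive measure of mass at most one. Here we require that $G>0$ and that $G^t$ is a kernel for every $t>0$.

**Remark 2.** For $G(x,x')=\exp(-\|x-x'\|^2)$, class (b) consists, up to scaling, of all radial kernels that are positive definite in every dimension (Schoenberg, 1938). It contains the Gaussian, Laplace, Matérn and rational quadratic kernels with all their parameters. For $G(x,x')=\langle x,x'\rangle$ on a unit sphere, class (a) is the corresponding class of dot-product kernels (Schoenberg, 1942). It contains the normalized covariance and tangent kernels of infinitely wide fully connected networks (Daniely et al., 2016; Jacot et al., 2018).

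Fix a power class, $s\ge1$ and $\varepsilon_0>0$. We call $(K,\varepsilon)$ *admissible* if $K$ belongs to the class, $\varepsilon\ge\varepsilon_0$ and $s_\varepsilon(K)\le s$. Throughout,
$$L=L(s,\varepsilon_0)=\log_2\Big(2+\frac1{s\varepsilon_0}\Big).$$

### 2.3 The common subspace

For one admissible pair, the span of the top $\lfloor 2s\rfloor$ eigenfunctions satisfies (1). Our main result says that a slightly larger space serves all pairs.

**Theorem 3.** For every $\nu$, every power class, every $s\ge1$ and every $\varepsilon_0>0$, there is a subspace $V\subseteq L^2$ with
$$\dim V\le C\,sL\,\log^2(2+sL)\,\log^2(2+L) \tag{3}$$
such that (1) holds for every admissible $(K,\varepsilon)$.

The proof is in Section 4. It shows that the leading eigenspaces of $G^t$ can move substantially only when a log-determinant increases, and that the total increase is $O(sL)$. The parameters $s$ and $\varepsilon_0$ need not be fixed in advance.

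**Corollary 4.** For every $\nu$ and every power class, there are subspaces $V_1\subseteq V_2\subseteq\cdots$ with $\dim V_n\le n$ and the following property. Let $K$ belong to the class, let $\varepsilon>0$, and put $s=\max\{1,s_\varepsilon(K)\}$ and $L=L(s,\varepsilon)$. Then $V_n$ satisfies (1) whenever $n\ge C\,sL\log^5(2+sL)$. In particular, if $\lambda_i(T_K)=O(i^{-\beta})$ with $\beta>1$, then
$$\big\|T_K|_{V_n^\perp}\big\|=O\big(n^{-\beta}\log^{6\beta}n\big).$$

*Proof.* For $a,b\in\mathbb N$, apply Theorem 3 with parameters $2^a$ and $2^{-a-2^b}$. The resulting space has dimension at most $C2^{a+b}(a+b+1)^4$. List bases of these spaces in order of increasing $a+b$, and let $V_n$ be the span of the first $n$ vectors. All spaces with $a+b\le k$ lie in $V_n$ once $n\ge C2^k(k+1)^5$.

Given $(K,\varepsilon)$, take $a=\lceil\log_2s\rceil$ and $b=\lceil\log_2L\rceil$. Then $2^{-a-2^b}\le2^{-L}/s\le\varepsilon$ and $2^{a+b}\le4sL$, which proves the first claim. Under polynomial decay, $s=O(\varepsilon^{-1/\beta})$ and $L=O(\log(1/\varepsilon))$, which proves the second. ∎

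### 2.4 Neural tangent kernels on a general domain

For homogeneous networks, the inputs need not be normalized. Put $\rho(x)=(1+\|x\|^2)^{1/2}$ and $\Phi(x)=(x,1)/\rho(x)$ on $\mathbb R^d$. The multilayer ReLU tangent kernels of Li et al. (2024) have the form
$$\Theta(x,x')=\rho(x)\rho(x')\,\kappa\big(\langle\Phi(x),\Phi(x')\rangle\big)+1,$$
where $\kappa$ depends on the depth and has summable non-negative Taylor coefficients. Those authors prove that $\lambda_i(T_\Theta)\asymp i^{-(d+1)/d}$ if $\nu$ has a Riemann-integrable density bounded by a multiple of $\rho^{-(d+3)}$.

**Corollary 5.** For such a $\nu$, there are nested subspaces with $\dim V_n\le n+1$, independent of the depth, such that at every depth
$$\big\|T_\Theta|_{V_n^\perp}\big\|=O\big((n^{-1}\log^6n)^{(d+1)/d}\big).$$
The implied constant may depend on the depth and on $\nu$.

*Proof.* The number $Z=\int\rho^2d\nu$ is finite. The map $g\mapsto\rho g/\sqrt Z$ is unitary from $L^2(\rho^2\nu/Z)$ onto $L^2(\nu)$. It carries the integral operator of $Z\kappa(G)$, where $G(x,x')=\langle\Phi(x),\Phi(x')\rangle$, to $T_{\Theta-1}\preceq T_\Theta$. Apply Corollary 4 to class (a) for $G$, transport the subspaces, and add the constant function. ∎

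## 3 Application: Universal Sampling in Arbitrary Dimension

### 3.1 Setting

We use the active regression model of Avron et al. (2019), with a general input distribution. The learner knows $\nu$, which may for example be the uniform distribution on an unlabeled pool. It can evaluate a fixed square-integrable function $y$ at points of its choice. For a signal $f\in\mathcal H_K$, the noise $y-f$ is arbitrary. The goal is an estimate $\hat f$ with
$$\|\hat f-f\|^2\le C_0\big(\|y-f\|^2+\varepsilon\|f\|_K^2\big). \tag{4}$$

An *oblivious design of size $q$* is a random set of at most $q$ points whose law does not depend on $K$, $\varepsilon$, $f$ or $y$. It is *$C_0$-accurate* for $(K,\varepsilon)$ if some estimator, given the values of $y$ on the design, achieves (4) with probability at least $2/3$ for each $f$ and $y$. This estimator may know $K$ and $\varepsilon$. The one in our upper bound does not use them.

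### 3.2 The upper bound

Let $V$ be the space in Theorem 3, enlarged if necessary so that $N=\dim V\ge1$. Take an orthonormal basis $e_1,\dots,e_N$ and put $p=N^{-1}\sum_je_j^2$. Draw $x_1,\dots,x_q$ independently from $p\,d\nu$, and let
$$\hat f\in\arg\min_{g\in V}\sum_{i=1}^q\frac{(g(x_i)-y(x_i))^2}{p(x_i)}.$$

**Theorem 6.** Let $\delta\in(0,1)$ and $q\ge CN(\log(2N)+1/\delta)$. For each $y$, with probability at least $1-\delta$, the inequality
$$\|\hat f-f\|^2\le2\big(\|y-f\|^2+\varepsilon\|f\|_K^2\big)$$
holds simultaneously for all admissible $(K,\varepsilon)$ and all $f\in\mathcal H_K$.

For constant $\delta$, the number of labels is $O\big(sL\log^3(2+sL)\log^2(2+L)\big)$. Since the guarantee is simultaneous, $\|\hat f-y\|^2$ is within a constant factor of the population ridge objective minimized over all admissible kernels. Thus the theorem also solves robust kernel selection over an infinite-dimensional family.

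### 3.3 The lower bounds

**Theorem 7.** Let $C_0\ge1$, $s\ge385C_0$ and $\varepsilon_0\le1/(2s)$. There are a constant $c=c(C_0)>0$ and a finitely supported $\nu$ on $\mathbb R$ with the following properties.

(i) Every oblivious design that is $C_0$-accurate for all admissible pairs with $K$ Gaussian has size at least $c\,sL$.

(ii) Every subspace satisfying (1) for all these pairs has dimension at least $c\,sL$.

Together, Theorems 6 and 7 determine the worst-case cost of universal sampling for radial kernels, up to powers of $\log(sL)$, in every dimension. The next result shows that the class cannot be enlarged to include anisotropic kernels.

**Theorem 8.** Let $C_0\ge1$, let $m\ge1$ be an integer, and put $s=2m^2$ and $\varepsilon=1/(32C_0m^3)$. There is a finitely supported $\nu$ on $\mathbb R^2$ such that every oblivious design that is $C_0$-accurate for all kernels
$$K\big((u,v),(u',v')\big)=\exp\big(-t_1(u-u')^2-t_2(v-v')^2\big)$$
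with $s_\varepsilon(K)\le s$ has size at least $m^3/6$.

Theorems 6, 7 and 8 are proved in Appendix A.

## 4 Proof of the Result on the Common Subspace

We first compare two powers of a kernel. The main lemma turns these pairwise comparisons into a common subspace. We then group the powers by the weight that an admissible kernel can give them.

### 4.1 Multiplication by a normalized kernel

Let $Q$ be a normalized kernel. An orthonormal basis of its RKHS gives $Q(x,x')=\sum_k\phi_k(x)\phi_k(x')$ with $\sum_k\phi_k^2=1$. Let $D_k$ be multiplication by $\phi_k$ on $L^2$. For bounded positive $A$, define the strongly convergent sum
$$M_Q(A)=\sum_kD_kAD_k.$$
Then $M_Q(I)=I$ and $M_Q(T_K)=T_{KQ}$. For positive trace-class $B$, cyclicity of the trace gives
$$\operatorname{tr}[M_Q(A)B]=\operatorname{tr}[A\,M_Q(B)],\qquad \operatorname{tr}M_Q(B)=\operatorname{tr}B. \tag{5}$$

**Lemma 9.** For positive trace-class $B$,
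$$\big(I+M_Q(B)\big)^{-1}\preceq M_Q\big((I+B)^{-1}\big)\qquad\text{and}\qquad\mathcal N(M_Q(B))\ge\mathcal N(B).$$

*Proof.* The first claim is Choi's inequality, and we include its short proof. Let $A=I+B$. We have $\langle a,A^{-1}a\rangle\ge2\langle a,b\rangle-\langle b,Ab\rangle$ for all $a,b$. Taking $a=D_kv$ and $b=D_ku$ and summing over $k$ gives
$$\langle v,M_Q(A^{-1})v\rangle\ge2\langle v,u\rangle-\langle u,M_Q(A)u\rangle.$$
Choose $u=M_Q(A)^{-1}v$. For the second claim, subtract both sides of the first from $I$ and take traces, using (5). ∎

For positive trace-class $B$ and $B'$, the operator $(I+B')^{-1/2}(I+B)(I+B')^{-1/2}$ is a trace-class perturbation of $I$. Let $\mu_j$ be its eigenvalues, and let $\psi(\mu)=\mu-1-\log\mu\ge0$. The *log-determinant divergence* is
$$D(B\|B')=\sum_j\psi(\mu_j)=\operatorname{tr}\big[(I+B')^{-1}(B-B')\big]+h(B')-h(B). \tag{6}$$
The second equality uses the multiplicativity of the Fredholm determinant.

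**Lemma 10.** If $B'=M_Q(M_Q(B))$, then $D(B\|B')\le h(B')-h(B)$.

*Proof.* Put $\bar B=M_Q(B)$. By Lemma 9 and (5),
$$\operatorname{tr}\big[(I+B')^{-1}B\big]\le\operatorname{tr}\big[M_Q\big((I+\bar B)^{-1}\big)B\big]=\mathcal N(\bar B)\le\mathcal N(B')=\operatorname{tr}\big[(I+B')^{-1}B'\big].$$
Hence the trace term in (6) is non-positive. ∎

### 4.2 The main lemma

**Lemma 11.** Let $B_1,\dots,B_n$ be positive trace-class operators with
$$D(B_i\|B_j)\le h(B_j)-h(B_i)\qquad\text{for all }i<j.$$
Put $\Delta=h(B_n)-h(B_1)$. There is a subspace $V$ with
$$\dim V\le2\mathcal N(B_n)+C(1+\Delta)\log^2(2+\Delta)$$
such that $B_i|_{V^\perp}\preceq32I$ for every $i$.

*Proof.* Write $A_i=I+B_i$ and $g_i=h(B_n)-h(B_i)$. Since $D\ge0$, the sequence $g_i$ is non-increasing and lies in $[0,\Delta]$. Let $m\ge1$ be the least integer with $2^m>\Delta$, and put $\eta=1/m$.

*The dyadic decomposition.* For $0\le k\le m$, the blocks of generation $k$ are the non-empty sets
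$$\{i:\ a2^{m-k}\le g_i<(a+1)2^{m-k}\},\qquad a=0,\dots,2^k-1.$$
The *leader* of a block is its largest index. The only leader of generation $0$ is $n$. A block of generation $k$ splits into at most two blocks, one of which keeps the leader. So generation $k+1$ has at most $2^k$ new leaders. For each new leader $i$, let $p(i)>i$ be the leader of its block in generation $k$. Then $D(B_i\|B_{p(i)})\le g_i-g_{p(i)}\le2^{m-k}$, and therefore
$$\sum_{i\text{ new in generation }k+1}D(B_i\|B_{p(i)})\le2^m. \tag{7}$$

*The induction.* We construct closed subspaces $W_0\supseteq\dots\supseteq W_m$ and trace-class operators $0\preceq F_k\preceq I$ on $W_k$ such that
$$A_i|_{W_k}\preceq(1+\eta)^k(2I+F_k)\qquad\text{for every leader }i\text{ of generation }k. \tag{8}$$
The right side of (8) is at most $3eI$. Let $W_0$ be the spectral subspace of $B_n$ for $[0,1]$, and let $F_0=0$. The codimension of $W_0$ is at most $2\mathcal N(B_n)$.

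Suppose that (8) holds for some $k<m$, and let $i$ be a new leader of generation $k+1$. Put $X=A_i|_{W_k}$ and $Y=A_{p(i)}|_{W_k}$, and define
$$E_i=Y^{1/2}\big(Y^{-1/2}XY^{-1/2}-(1+\eta)I\big)_+Y^{1/2},$$
where the subscript denotes the positive part. Then $X\preceq(1+\eta)Y+E_i$.

Apply the min–max principle to the quotient $\langle v,A_iv\rangle/\langle v,A_{p(i)}v\rangle$. It shows that the ordered eigenvalues of $Y^{-1/2}XY^{-1/2}$ above $1$ are at most the corresponding eigenvalues $\mu_j$ that define $D(B_i\|B_{p(i)})$. Moreover, for $u\ge\eta$,
$$\psi(1+u)=\int_0^u\frac{v\,dv}{1+v}\ge\frac{u^2}{2(1+u)}\ge\frac{\eta u}4.$$
It follows that
$$\operatorname{tr}E_i\le\|Y\|\sum_j(\mu_j-1-\eta)_+\le12e\,m\,D(B_i\|B_{p(i)}). \tag{9}$$

Let $F'=F_k+\sum_iE_i$, where the sum runs over the new leaders. Every leader of generation $k+1$, old or new, satisfies $A_i|_{W_k}\preceq(1+\eta)^{k+1}(2I+F')$. Let $W_{k+1}\subseteq W_k$ be the spectral subspace of $F'$ for $[0,1]$, and put $F_{k+1}=F'|_{W_{k+1}}$. Then (8) holds for $k+1$. Each discarded eigenvalue exceeds $1$, so (7) and (9) give
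$$\dim(W_k\ominus W_{k+1})+\operatorname{tr}F_{k+1}\le\operatorname{tr}F'\le\operatorname{tr}F_k+12e\,m2^m.$$

*The conclusion.* Take $V=W_m^\perp$. Summing the last inequality over $k$ yields $\dim V\le2\mathcal N(B_n)+12e\,m^22^m$. Since $2^m\le2(1+\Delta)$, this is the required bound.

Finally, let $i$ be any index, and let $p\ge i$ be the leader of its block in generation $m$. Then $D(B_i\|B_p)\le1<\psi(4)$, so $A_i\preceq4A_p$. By (8), $B_i|_{W_m}\preceq(12e-1)I\preceq32I$. ∎

### 4.3 The weights of an admissible kernel

Let $J$ be $2\mathbb N$ or $2\mathbb N+1$ for class (a), and $[0,\infty)$ for class (b). Write $T_t=T_{G^t}$. For $t<t'$ in $J$, the function $Q=G^{(t'-t)/2}$ is a normalized kernel and $T_{t'}=M_Q(M_Q(T_t))$. Lemmas 9 and 10 show that, for every $w>0$,
$$\mathcal N(wT_t)\le\mathcal N(wT_{t'}),\qquad0\le D(wT_t\|wT_{t'})\le h(wT_{t'})-h(wT_t). \tag{10}$$

Put $M=\lceil L\rceil$ and $w_l=2^ls$ for $0\le l\le M$. Then $w_M\ge1/\varepsilon_0$ and $M+1\le3L$. The *level* of $t\in J$ is the largest $l\le M$ with $\mathcal N(w_lT_t)\le s$. It exists because $\operatorname{tr}(w_0T_t)=s$. By (10), the level is a non-increasing function of $t$. Hence the sets $I_l$ of indices of level $l$ partition $J$ into intervals.

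**Lemma 12.**

(i) If $K=\int_JG^t\,d\pi(t)$ and $(K,\varepsilon)$ is admissible, then $\pi(I_l)\le2\varepsilon w_l$ for every $l$.

(ii) For each non-empty $I_l$, choose $a_l\le b_l$ in $I_l$. Then, for $0<\theta\le1$,
$$\sum_l\big[h(w_lT_{b_l}/\theta)-h(w_lT_{a_l}/\theta)\big]\le3sL/\theta.$$

*Proof.* (i) For $l=M$, we have $\pi(I_M)\le1\le\varepsilon w_M$. Let $l<M$ and $t\in I_l$, and suppose that $\alpha=\pi([t,\infty))>0$. The kernel $Q=\alpha^{-1}\int_{[t,\infty)}G^{u-t}\,d\pi(u)$ is normalized, and $T_K\succeq\alpha M_Q(T_t)$. By Lemma 9,
$$\mathcal N(\alpha T_t/\varepsilon)\le\mathcal N(T_K/\varepsilon)\le s<\mathcal N(w_{l+1}T_t).$$
Thus $\alpha<\varepsilon w_{l+1}=2\varepsilon w_l$. The claim follows from $\pi(I_l)\le\sup_{t\in I_l}\pi([t,\infty))$.

(ii) By (2), $\mathcal N(wT_{b_l}/\theta)\le s/\theta$ for all $w\le w_l$. Integrating in $\log w$ gives, for $l'\le l$,
$$h(w_lT_{b_l}/\theta)\le h(w_{l'}T_{b_l}/\theta)+(l-l')s/\theta.$$
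If $l'$ is the next non-empty level below $l$, then $b_l<a_{l'}$. By (10), the first term on the right is then at most $h(w_{l'}T_{a_{l'}}/\theta)$. For the lowest non-empty level, take $l'=0$ and use $h(w_0T_{b_l}/\theta)\le\operatorname{tr}(w_0T_{b_l}/\theta)=s/\theta$. The sum telescopes, and since $h\ge0$ it is at most $(M+1)s/\theta$. ∎

### 4.4 The main result

**Proof of Theorem 3.** It suffices to construct, for each $J$ as above, a space $V$ satisfying (3) and
$$T_K|_{V^\perp}\preceq68\,\varepsilon I\qquad\text{for all admissible }(K,\varepsilon)\text{ with }K=\int_JG^t\,d\pi(t). \tag{11}$$
Indeed, apply this statement with parameters $136s$ and $\varepsilon_0/136$, which leaves $L$ unchanged. By (2), if $(K,\varepsilon)$ is admissible for the original parameters, then $(K,\varepsilon/136)$ is admissible for the new ones. This gives the bound $\varepsilon/2$. In class (a), the same applies to the even and odd parts of $K$, and we add the two spaces.

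*Step 1: finite nets.* For $t<t'$ in $J$, we have $|G^t-G^{t'}|=|G|^t-|G|^{t'}\le1$. Bounding the operator norm by the Hilbert–Schmidt norm gives
$$\|T_t-T_{t'}\|^2\le\iint|G|^t\,d\nu\,d\nu-\iint|G|^{t'}\,d\nu\,d\nu.$$
The integrals lie in $[0,1]$, so the family $(T_t)_{t\in J}$ is totally bounded.

Let $r\ge1$ be the least integer with
$$(r+1)2^{-r}\le1/(M+1). \tag{12}$$
Then $2^r\le CL^2$ and $r\le C\log(2+L)$. Put $\theta_i=2^{-i}$ for $0\le i\le r$. From now on we ignore empty levels. Choose a finite set $I_l'\subseteq I_l$ such that each $t\in I_l$ has some $t'\in I_l'$ with $w_l\|T_t-T_{t'}\|\le\theta_r$.

*Step 2: one level and one threshold.* By (10), Lemma 11 applies to the operators $w_lT_t/\theta_i$ with $t\in I_l'$, listed in increasing order of $t$. It gives a space $V_{l,i}$ with
$$w_lT_t|_{V_{l,i}^\perp}\preceq33\,\theta_iI\qquad\text{for all }t\in I_l. \tag{13}$$
In each application, $\mathcal N(B_n)\le s/\theta_i$. For fixed $i$, Lemma 12(ii) shows that the values of $\Delta$ sum over $l$ to at most $3sL/\theta_i$. Since $1/\theta_i\le CL^2$, we obtain
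$$\sum_l\dim V_{l,i}\le C\,\theta_i^{-1}\,sL\log^2(2+sL). \tag{14}$$

*Step 3: combining the thresholds.* A mixture can use all levels at once, so the error at each level must be summable over $l$. Fix $l$ and let $U_i=V_{l,0}+\dots+V_{l,i}$. A vector $v\perp V_{l,0}$ decomposes orthogonally as $v=v_1+\dots+v_{r+1}$, where $v_i\in U_i\ominus U_{i-1}$ for $i\le r$ and $v_{r+1}\perp U_r$. Each $v_i$ is orthogonal to $V_{l,i-1}$. For $t\in I_l$, the Cauchy–Schwarz inequality, (13) and (12) give
$$\langle v,w_lT_tv\rangle\le33(r+1)\sum_{i=1}^{r+1}\theta_{i-1}\|v_i\|^2\le\langle v,H_lv\rangle+\frac{33}{M+1}\|v\|^2, \tag{15}$$
where
$$H_l=33(r+1)\sum_{i=1}^r\theta_{i-1}P_{U_i\ominus U_{i-1}}.$$
Put $H=\sum_lH_l$. Since $\dim(U_i\ominus U_{i-1})\le\dim V_{l,i}$, inequality (14) gives
$$\operatorname{tr}H\le C\,r^2\,sL\log^2(2+sL).$$

*Step 4: combining the levels.* Let $V$ be spanned by all the spaces $V_{l,0}$ and by the eigenvectors of $H$ with eigenvalue greater than $1$. Then $\dim V\le\sum_l\dim V_{l,0}+\operatorname{tr}H$, which proves (3). For $v\perp V$, we have $\langle v,Hv\rangle\le\|v\|^2$. For an admissible pair, Lemma 12(i) and (15) now give
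$$\langle v,T_Kv\rangle=\sum_l\int_{I_l}\langle v,T_tv\rangle\,d\pi(t)\le2\varepsilon\sum_l\sup_{t\in I_l}\langle v,w_lT_tv\rangle\le2\varepsilon(1+33)\|v\|^2.$$
This is (11). ∎

## 5 Conclusion

We have shown that each of the two classes of radial and dot-product kernels has a common approximate eigenbasis under every input distribution. Labels can therefore be collected before the length scale, smoothness, activation or depth is chosen. The cost is near-linear in the statistical dimension and independent of the input dimension. For radial kernels, the worst-case cost is $sL$ up to powers of $\log(sL)$.

We have not determined the exact power of that logarithm. We have also counted only labels: the subspace is built from spectral decompositions under $\nu$, and a fast construction for large unlabeled pools remains to be found.

## Appendix A. Omitted Proofs

### A.1 Proof of Theorem 6

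We follow the standard analysis of weighted least squares (Cohen and Migliorati, 2017; Chen and Price, 2019). We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) in the following form. If independent $N\times N$ matrices satisfy $0\preceq X_i\preceq RI$ and $\sum_i\mathbb EX_i=I$, then $\lambda_{\min}(\sum_iX_i)\ge1/2$ except with probability $Ne^{-1/(8R)}$.

Let $\mathbf e=(e_1,\dots,e_N)^\top$ and $z=y-P_Vy$, and put
$$\hat\Sigma=\frac1q\sum_i\frac{\mathbf e(x_i)\mathbf e(x_i)^\top}{p(x_i)},\qquad\mathbf b=\frac1q\sum_i\frac{\mathbf e(x_i)z(x_i)}{p(x_i)}.$$
The Chernoff bound with $R=N/q$ gives $\hat\Sigma\succeq I/2$ with probability at least $1-\delta/2$. The summands of $\mathbf b$ are centered, so $\mathbb E|\mathbf b|^2\le(N/q)\|z\|^2$. By Markov's inequality, $|\mathbf b|^2\le\|z\|^2/64$ with probability at least $1-\delta/2$.

On both events, the coefficient vector of $\hat f-P_Vy$ is $\hat\Sigma^{-1}\mathbf b$, so $\|\hat f-P_Vy\|\le\|z\|/4$. Neither event involves a kernel.

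Now let $(K,\varepsilon)$ be admissible, let $f\in\mathcal H_K$, and put $\mathcal E=\|y-f\|^2+\varepsilon\|f\|_K^2$. By (1),
$$\|z\|^2\le2\mathcal E,\qquad\|P_Vy-f\|^2=\|P_V(y-f)\|^2+\|f-P_Vf\|^2\le\mathcal E.$$
Hence $\|\hat f-f\|^2\le(1+\sqrt2/4)^2\mathcal E\le2\mathcal E$. ∎

### A.2 A testing lemma

**Lemma 13.** Let $R_1,\dots,R_m$ be disjoint finite sets with union $R$, and let $x_i\in R_i$ be an atom of mass $w$. Suppose that for each $\sigma\in\{\pm1\}^m$ there are $f_\sigma\in\mathcal H_K$ and $y_\sigma$ such that:

(a) $y_\sigma$ vanishes outside $R$, and its restriction to $R_i$ depends only on $\sigma_i$;

(b) $\sigma_if_\sigma(x_i)\ge1/2$ for all $i$;

(c) $C_0(\|y_\sigma-f_\sigma\|^2+\varepsilon\|f_\sigma\|_K^2)<mw/16$.

Then every oblivious design $\mathcal Z$ that is $C_0$-accurate for $(K,\varepsilon)$ satisfies $\mathbb E|\mathcal Z\cap R|\ge m/6$.

*Proof.* Draw $\sigma$ uniformly, and condition on a design with $|\mathcal Z\cap R|<m/2$. More than $m/2$ of the sets $R_i$ are missed, and by (a) their signs are independent of $\hat f$. With probability at least $1/2$, at least half of these indices satisfy $\sigma_i\hat f(x_i)\le0$. By (b), the squared error then exceeds $mw/16$, so (4) fails by (c). Accuracy therefore forces $\mathbb P(|\mathcal Z\cap R|<m/2)\le2/3$, which gives the claim. ∎

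### A.3 Proof of Theorem 7

Put $m=\lfloor s/(385C_0)\rfloor$ and $n=\lfloor\log_2(1/(s\varepsilon_0))\rfloor\ge L/3$. Let $z_i=i\Lambda$ for $1\le i\le m$, where $\Lambda$ will be large. For $1\le j\le n$, give the point $z_i+2^{-j}$ the mass $\omega_j=2^{j-n-2}/m$. These masses sum to less than $1/2$. Divide the remaining mass equally among the points $z_i$.

For $1\le l\le n$, let
$$K_l(x,x')=\exp\big(-4^l(x-x')^2\big),\qquad\varepsilon_l=\frac{\omega_l}{64C_0}\ge\frac{2^{-n}}{128C_0m}\ge\varepsilon_0.$$
We will use the estimate
$$\omega_j\big(1-K_l(z_i,z_i+2^{-j})^2\big)\le\omega_j\min\{1,2\cdot4^{l-j}\}\le2\omega_l2^{-|j-l|}. \tag{16}$$
Project the RKHS onto the span of the functions $K_l(\cdot,z_i)$. This writes $K_l$ as the sum of a kernel of rank at most $m$ and a kernel whose integral operator has trace at most $6m\omega_l$, by (16). Hence $s_{\varepsilon_l}(K_l)\le m+384C_0m\le s$, and $(K_l,\varepsilon_l)$ is admissible.

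Fix $l$ and let $b=\lceil\log_2(256C_0)\rceil$. Define $x_i=z_i+2^{-l}$ and
$$R_i=\{z_i+2^{-j}:1\le j\le n,\ |j-l|\le b\},\qquad\varphi_i=K_l(\cdot,x_i)-e^{-1}K_l(\cdot,z_i).$$
The function $\varphi_i$ is orthogonal to $K_l(\cdot,z_i)$ in the RKHS, and $\|\varphi_i\|_{K_l}^2=\varphi_i(x_i)=1-e^{-2}$. Therefore $\varphi_i(x)^2\le1-K_l(z_i,x)^2$. By (16), as $\Lambda\to\infty$,
$$\|\varphi_i-\varphi_i\mathbf 1_{R_i}\|^2\le4\cdot2^{-b}\omega_l+o(1)\le\frac{\omega_l}{64C_0}+o(1). \tag{17}$$

Take $f_\sigma=\sum_i\sigma_i\varphi_i$ and $y_\sigma=\sum_i\sigma_i\varphi_i\mathbf 1_{R_i}$. All interactions between different indices $i$ vanish as $\Lambda\to\infty$. So, for large $\Lambda$, conditions (a) and (b) of Lemma 13 hold, and the left side of (c) is at most $m\omega_l/32+o(1)$. An accurate design thus places at least $m/6$ points, in expectation, in $\bigcup_iR_i$. These unions are disjoint for the values $l\equiv1\pmod{2b+1}$, so its size is at least $mn/(6(2b+1))$. This proves (i).

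For (ii), suppose that $V$ satisfies (1) for all the pairs $(K_l,\varepsilon_l)$. By (17), the distance from $\varphi_i\mathbf 1_{R_i}$ to $V$ is at most $(1/4+o(1))\sqrt{\omega_l}$. This is less than half of its norm, which is at least $(1-e^{-2})\sqrt{\omega_l}$. As $i$ varies and $l\equiv1\pmod{2b+1}$, these functions have disjoint supports. Hence $\dim V=\operatorname{tr}P_V\ge\frac34\,mn/(2b+1)$. ∎

### A.4 Proof of Theorem 8

Let $\Lambda$ be large, and let $J_k=\{(k-1)m+1,\dots,km\}$ for $1\le k\le m$. Let $\nu$ be uniform on the $m^3$ points of the disjoint grids
$$S_k=\{(\Lambda^{-a},\Lambda^{-b}):a\in J_k,\ b\in J_{m+1-k}\}.$$
Let $K_k$ be the kernel with $t_1=\Lambda^{2km+1}$ and $t_2=\Lambda^{2(m+1-k)m+1}$.

As $\Lambda\to\infty$, the factor $\exp(-t_1(\Lambda^{-a}-\Lambda^{-a'})^2)$ tends to $1$ if $a=a'$ or if both indices exceed $km$, and to $0$ otherwise. The second factor behaves in the same way, with threshold $(m+1-k)m$. On the support of $\nu$, the kernel $K_k$ therefore tends to the indicator of an equivalence relation. Each point of $S_k$ is a class by itself, and every other grid splits into $m$ classes. There are fewer than $2m^2$ classes, so $s_\varepsilon(K_k)\le2m^2$ for large $\Lambda$.

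Apply Lemma 13 to the $m^2$ singletons $\{x_i\}\subseteq S_k$, with $w=m^{-3}$,
$$f_\sigma=\sum_i\sigma_iK_k(\cdot,x_i),\qquad y_\sigma=\sum_i\sigma_i\mathbf 1_{\{x_i\}}.$$
As $\Lambda\to\infty$, we have $f_\sigma\to y_\sigma$ on the support and $\|f_\sigma\|_{K_k}^2\to m^2$. So (b) holds for large $\Lambda$, and the left side of (c) tends to $m^2w/32$. An accurate design therefore places at least $m^2/6$ points, in expectation, in each of the $m$ grids. ∎
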